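# Exact Count Fluctuations in Non-Linear Point Process Networks With Pooled Sliding-Window Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— Correlation-based inference for point process networks rests on exact formulas that hold for linear Hawkes processes. This paper derives exact formulas for a family of non-linear networks with feedback. Every node responds to the pooled number $n$ of events in a sliding window, its own included, and the total intensity is $A+Cq^n$ with $0<q<1$. The family contains the log-linear model with uniform inhibition. It also contains saturating excitation, where countably many ratios $A/C$ are excluded. We construct an eigenfunction of the tilted dynamics, which determines every long-time cumulant of the total count and gives an explicit series for its variance. For the log-linear model with bounded coupling $b$ and mean-field rate $\ell\to\infty$, the linear Hawkes formula for this variance is asymptotically correct if and only if $b^2\ell\to0$. In a network of $V$ nodes, it first fails at the balanced scaling $b\asymp V^{-1/2}$. When $b^2\ell\to\infty$, the rescaled long-time cumulant generating function converges near the origin to the Derrida–Lebowitz function of the Kardar–Parisi–Zhang class.**

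***Index Terms*— Balanced network, Bethe ansatz, conditional intensity function, generalized linear model, Kardar–Parisi–Zhang universality, non-linear Hawkes process.**

## I. Introduction

Multivariate point processes describe neuronal spike trains, transactions and messages. A basic task in each setting is to relate the couplings of the network to the statistics of its event counts. For linear Hawkes processes this relation is explicit at every order [2], [3], and it can be inverted to estimate the couplings [4], [5]. Linear models do not accommodate inhibition, so spike trains are commonly fitted with an exponential link [6]. Gao, Zhang and Zhou [1] study the continuous-time model with *conditional intensity functions*

$$
\lambda_i(t\mid\mathscr F_t)=\exp\Big\{\beta_{0;i}+\sum_{j}\beta_{j,i}\,g\big(N_j((t-\phi,t])/\phi\big)\Big\}. \tag{1}
$$

For bounded $g$ and no self-effects, they show that the process restarts whenever the window is empty, and they deduce that the average counts converge. They point out that the non-linearity leaves the limit without a closed form, and they set moment-based methods aside.

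Two kinds of results address the fluctuations of non-linear models.

(a) Limit theorems establish a variance or a rate function and represent it implicitly. The representation uses a covariance series [7], regeneration cycles [8], [9], or a corrector [10]. The representations can be evaluated in special cases, such as renewal processes [9] and networks without feedback [11].

(b) Approximations linearize the intensity around its mean-field value and may add corrections [12]. Gaussian fluctuation limits of this type are proved for mean-field coupling [13]. Linear theory is also applied under strong inhibitory feedback [14]. In *balanced* networks [15], the couplings have order $V^{-1/2}$, far above the mean-field order $V^{-1}$.

The regime with many events per window matters in practice. The recording analyzed in [1] has about 200 of them.

This paper solves a family of non-linear networks in which all nodes receive the same pooled window count. Its contributions are as follows.

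(i) We determine the long-time cumulant generating function of the total count near the origin, and obtain an explicit series for the variance (Theorems 1 and 2). No weak-coupling assumption is made. To our knowledge, no such formula was available for a non-linear Hawkes process with feedback through a finite window that can hold arbitrarily many events.

(ii) For the exponential link with uniform inhibition at high rates, we find the exact factor by which the linear Hawkes formula misses the variance (Theorem 3). The threshold for its validity is the balanced scaling (Corollary 1).

(iii) For the same model, at and above this threshold, we find the scaling limit of all long-time cumulants (Theorem 4). Above the threshold it is the function found by Derrida and Lebowitz [16] for the exclusion process on a ring, a signature of the Kardar–Parisi–Zhang (KPZ) class.

The closest earlier work concerns particle systems. Prolhac and Mallick [17] and Prolhac [18] used a functional form of the Bethe ansatz for the exclusion process on a ring, and our fixed-point equation (8) is modeled on [18]. Trofimova and Povolotsky [19] computed the current variance of the $q$-boson process on a ring, together with its scaling limits. Contour integrals like (11) occur in the work of Borodin, Corwin and Sasamoto [20]. The function $F$ in (19) is due to Derrida and Mallick [21].

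The ring models have finitely many states and conserve particles. Here the state is continuous, and the number of events in the window is neither conserved nor bounded. We therefore start from the fixed-point equation and build an eigenfunction from it directly.

Section II introduces the model. Section III gives the exact solution, and Section IV treats high rates. Section V discusses limitations. All proofs are in the Appendix.

## II. Multivariate Point Process With Pooled Feedback

We measure time in units of the window length, so that $\phi=1$. Let $\boldsymbol N(t)=(N_1(t),\ldots,N_V(t))^\top$ be a counting process with no simultaneous events and no events at times $t\le0$. Write

$$
N(t)=\sum_{i=1}^V N_i(t),\qquad n(t)=N((t-1,t]).
$$

For a probability vector $\boldsymbol\pi$, we consider

$$
\lambda_i(t\mid\mathscr F_t)=\pi_i\,f(n(t)),\qquad f(n)=A+Cq^n,\qquad q=e^{-b}. \tag{2}
$$

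As usual, the predictable version uses $n(t-)$. We impose two conditions.

**A1.** $b>0$, $A\ge0$, $C\ne0$ and $A+C>0$.

**A2.** $A+Cq^{-j}\ne0$ for every integer $j\ge1$.

Under A1, $f$ is positive and bounded on the non-negative integers, so the process is well defined. Condition A2 is automatic when $C>0$. The total count $N$ has intensity $f(n(t-))$. The node labels are i.i.d. with law $\boldsymbol\pi$ and independent of $N$.

### A. Connection of Model (2) With Other Models

*Example 1:* $A=0$ and $C=\mu$. Then

$$
\lambda_i(t\mid\mathscr F_t)=\exp\Big\{\beta_{0;i}-b\sum_{j=1}^V N_j((t-1,t])\Big\},\qquad \beta_{0;i}=\log(\pi_i\mu). \tag{3}
$$

This is (1) with $g(x)=x$, arbitrary baselines, and all couplings equal to $-b$, including the self-couplings.

*Example 2:* $A>0$. The feedback is inhibitory with a positive floor if $C>0$, and excitatory with saturation if $C<0$. For $V=1$, this is (1) with a self-effect and the bounded shape-function $g(x)=|\log\{f(x)/f(0)\}|$.

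### B. The Window Process and Long-Time Cumulants

Let $X_t$ be the set of remaining lifetimes $T+1-t$ of the events $T\in(t-1,t]$, pooled over the nodes. This is a Markov process whose states are the finite sets $r=\{r_1<\cdots<r_n\}\subset(0,1]$, and $X_0=\varnothing$. Let $\Pi$ be the law of a unit-rate Poisson process on $(0,1]$. For $\gamma\in\mathbb C$, define

$$
(\mathcal K_\gamma\psi)(r)=\mathrm E\{e^{\gamma N(1)}\psi(X_1)\mid X_0=r\}. \tag{4}
$$

***Lemma 1 (Long-Time Cumulant Generating Function):*** *Let $f$ be any bounded, strictly positive function on the non-negative integers. There is a real-analytic function $\Lambda$ on $\mathbb R$ such that*

$$
\log\mathrm E\,e^{\gamma N(t)}=t\Lambda(\gamma)+O(1),\qquad t\to\infty. \tag{5}
$$

*This holds for each real $\gamma$, and uniformly on a complex neighborhood of $0$. If $\gamma,\omega\in\mathbb C$ are sufficiently close to $0$ and $e^\omega$ is an eigenvalue of $\mathcal K_\gamma$ on $L^2(\Pi)$, then $\omega=\Lambda(\gamma)$.*

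By Cauchy's estimates, the $m$th cumulant of $N(t)$ is $t\Lambda^{(m)}(0)+O(1)$. We write

$$
L=\Lambda'(0),\qquad \sigma^2=\Lambda''(0).
$$

Taking $\gamma$ imaginary and of order $t^{-1/2}$ in (5) shows that $\{N(t)-Lt\}/\sqrt t$ is asymptotically normal with variance $\sigma^2$.

## III. Exact Solution of the Intensity Model

### A. Generating Function of the Cumulants

Define $d_m$ for all $m\in\mathbb Z$ by $d_0=1$ and $d_{m+1}=f(m)d_m$. Put

$$
D(x)=\sum_{m\in\mathbb Z}d_mx^{-m},\qquad B(x)=e^xD(x)=\sum_{k\in\mathbb Z}B_kx^k,\qquad B_k=\sum_{n\ge0}\frac{d_{n-k}}{n!}. \tag{6}
$$

By the ratio test, $D$ and $B$ are analytic for $|x|>A$.

Fix $\rho>A$, and let $\Gamma$ be the circle $|x|=\rho$. We write $\langle\cdot\rangle$ for the average over $\Gamma$ in each integration variable. For a continuous function $W$ on $\Gamma$, set $W_k=\langle x^{-k}W\rangle$ and

$$
(\mathcal HW)(x)=\sum_{k\ne0}\frac{q^{|k|}}{1-q^{|k|}}\,W_k\,(x^k-\rho^k). \tag{7}
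$$

The operator $\mathcal H$ is bounded in the supremum norm, and $\mathcal HW$ is analytic for $q\rho<|x|<\rho/q$. Consider the equation

$$
W=-\log\big(1-sB\,e^{\mathcal HW}\big)\quad\text{on }\Gamma. \tag{8}
$$

By the analytic implicit function theorem, (8) has a unique small solution for each small $s\in\mathbb C$, and this solution is analytic in $s$.

***Theorem 1 (Exact Cumulant Generating Function):*** *Assume conditions A1 and A2. For all sufficiently small $s$, the small solution of (8) satisfies*

$$
\Lambda(W_0)=W_{-1}. \tag{9}
$$

Since $W_0=sB_0+O(s^2)$ and $B_0>0$, formula (9) parametrizes $\Lambda$ near $0$. By analyticity it determines $\Lambda$ on $\mathbb R$. Iterating (8) $m$ times from $W=0$ gives $W$ up to order $s^m$, and hence the first $m$ cumulants.

### B. Explicit Eigenfunction

Theorem 1 follows from two lemmas. In both, $W$ is the small solution of (8), and

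$$
\gamma=W_0,\qquad \omega=W_{-1},\qquad \eta=q^{-1}-1 .
$$

***Lemma 2 (Functional Relation):*** *Assume conditions A1 and A2. There are a function $G$, analytic and without zeros on $|x|\ge q\rho$, and a function $U$, analytic on $|x|\le\rho$, such that*

$$
Ce^{\gamma-\eta x}G(x)+\frac{x-A}{G(qx)}=U(x),\qquad x\in\Gamma. \tag{10}
$$

*Moreover, $U(0)=C-Ae^\gamma$, and $1/G(qx)=1-\omega/x+O(x^{-2})$ as $x\to\infty$.*

For $0\le r_1\le\cdots\le r_m\le1$, define

$$
\Phi(r_1,\ldots,r_m)=\Big\langle\Delta(x)\prod_{i=1}^mG(x_i)e^{-\eta r_ix_i}\Big\rangle,\qquad 
\Delta(x)=\prod_{i<j}\frac{x_i-x_j}{x_i-qx_j}, \tag{11}
$$

with $\Phi(\varnothing)=1$. For $r=(r_1,\ldots,r_n)$ and $S\subset\{1,\ldots,n\}$, let $r_S$ be the corresponding subsequence. With the convention $0^0=1$, put

$$
\Psi(r)=\frac1{d_n}\sum_Sw_n(S)\,\Phi(r_S),\qquad w_n(S)=A^{n-|S|}\prod_{i\in S}Cq^{n-i}. \tag{12}
$$

In Example 1, $\Psi=\Phi$. We write $\partial=\sum_i\partial/\partial r_i$.

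***Lemma 3 (Eigenfunction of the Tilted Dynamics):*** *Assume conditions A1 and A2. For every $r=(r_1,\ldots,r_n)$,*

$$
\Psi(0,r)=\Psi(r), \tag{13}
$$

$$
-\partial\Psi(r)+f(n)\{e^\gamma\Psi(r,1)-\Psi(r)\}=\omega\Psi(r). \tag{14}
$$

*Also, $|\Psi(r)|\le c^n\sqrt{n!}$ for a constant $c$ that does not depend on $r$ or $n$.*

*Remark 1:* The following picture motivates the construction. For $u\in[0,1]$, regard $N(k+u)$ as the position of particle $k$ at time $u$. It jumps at a rate determined by its distance from particle $k-1$, and rates of the form $A+Cq^{\text{distance}}$ resemble those of the $q$-TASEP [20]. The unusual feature is that each particle starts where its predecessor finishes.

### C. Mean and Variance

***Theorem 2 (Explicit Variance):*** *Assume conditions A1 and A2. Then $L=B_{-1}/B_0$, and*

$$
\sigma^2=\frac1{B_0^2}\sum_{k\ne0}\frac{1+q^{|k|}}{1-q^{|k|}}\,B_k\,(B_{-k-1}-LB_{-k}), \tag{15}
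$$

*where the series converges absolutely. For the log-linear model (3), let*

$$
Z(\mu)=\sum_{n\ge0}\frac{\mu^ne^{-bn(n-1)/2}}{n!},\qquad L(\mu)=\frac{\mu Z(\mu e^{-b})}{Z(\mu)}.
$$

*Then $L=L(\mu)$, and*

$$
\sigma^2=\sum_{k\ge1}\coth\Big(\frac{bk}2\Big)e^{-bk^2}\,\frac{Z(\mu e^{bk})Z(\mu e^{-bk})}{Z(\mu)^2}\,\big\{L(\mu e^{bk})+L(\mu e^{-bk})-2L(\mu)\big\}. \tag{16}
$$

*In all cases,*

$$
t^{-1}\operatorname{cov}\{\boldsymbol N(t)\}\to L\{\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\top\}+\sigma^2\boldsymbol\pi\boldsymbol\pi^\top. \tag{17}
$$

*Remark 2:* The formula for $L$ is classical. The count $n(t)$ is an infinite-server queue with state-dependent arrivals, whose equilibrium law depends on the service time only through its mean [22]. That argument does not give $\sigma^2$. As a check on (16), its termwise limit as $b\to\infty$ is $\mu/(1+\mu)^3$, the variance rate of a Poisson process with unit dead time.

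The model in [1] excludes self-effects. At fixed total drive, they become negligible in large networks.

***Proposition 1 (Networks Without Self-Effects):*** *Fix $\mu,b>0$ and $\gamma\in\mathbb R$. Let $N^\circ$ be the total count of the network obtained by omitting the term $j=i$ in (3), and let $\Lambda$ be the function belonging to (3). Then*

$$
\limsup_{t\to\infty}\big|t^{-1}\log\mathrm E\,e^{\gamma N^\circ(t)}-\Lambda(\gamma)\big|\to0\qquad\text{as }\max_i\pi_i\to0.
$$

## IV. Asymptotic Results at High Event Rates

This section concerns model (3). The limit $t\to\infty$ is always taken first. We write $a\sim a'$ when $a/a'\to1$.

### A. Sharp Threshold for the Linear Hawkes Formula

The *mean-field rate* $\ell$ is the positive solution of $\ell=\mu e^{-b\ell}$. Linearizing the total intensity at $n=\ell$ gives $\ell-b\ell(n-\ell)$. Formally this is a linear Hawkes process whose kernel has integral $-b\ell$, so the formula of [2] predicts the variance

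$$
\sigma^2_{\mathrm{lin}}=\frac{\ell}{(1+b\ell)^2}. \tag{18}
$$

Define

$$
F(y)=y\int_0^\infty z^2\coth\Big(\frac{yz}2\Big)e^{-z^2}\,\mathrm dz,\qquad 
\kappa=2b\sum_{j\in\mathbb Z}\frac{e^{2b(j-\ell)}}{\{1+e^{b(j-\ell)}\}^3}. \tag{19}
$$

The function $F$ increases strictly from $F(0+)=1$, and $F(y)\sim\sqrt\pi\,y/4$ as $y\to\infty$. The factor $\kappa$ is positive and periodic in $\ell$, and it tends to $1$ as $b\to0$.

***Theorem 3 (Correction to the Linear Formula):*** *In model (3), let $(\mu,b)$ vary so that $\ell\to\infty$ and $b$ stays bounded. Then $L=\ell+O(1)$, and*

$$
\sigma^2/\sigma^2_{\mathrm{lin}}\sim\kappa\,F(b\sqrt\ell). \tag{20}
$$

*In particular, $\sigma^2/\sigma^2_{\mathrm{lin}}\to1$ if and only if $b^2\ell\to0$.*

For fixed $b$, the Fano factor $\sigma^2/L$ is therefore asymptotic to $\{\sqrt\pi\,\kappa/(4b)\}\,\ell^{-3/2}$. Linear theory predicts the order $\ell^{-2}$.

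This discrepancy carries over to estimation. A moment method based on the linear formula, such as that of [5], targets the number $\widetilde b=(\sqrt{L/\sigma^2}-1)/L$.

***Corollary 1 (The Balanced Scaling Is Critical):*** *Fix $I,J>0$ and $\alpha\in(0,1)$. In model (3), take $b=JV^{-\alpha}$ and $\beta_{0;i}=IV^{1-\alpha}$ for all $i$. As $V\to\infty$, we have $L/V\to I/J$ and*

$$
\Big(\frac{\sigma^2}{\sigma_{\mathrm{lin}}^2},\ \frac{\widetilde b}{b}\Big)\to
\begin{cases}
(1,\ 1),&\alpha>1/2,\\
\big(F(\sqrt{IJ}),\ F(\sqrt{IJ})^{-1/2}\big),&\alpha=1/2,\\
(\infty,\ 0),&\alpha<1/2.
\end{cases}
$$

### B. Scaling Limit of All Cumulants

For $y\in(0,\infty)$, let

$$
h_y(\xi)=2\int_0^\infty\frac{\cos(z\xi)-1}{e^{yz}-1}\,\mathrm dz,
$$

and let $h_\infty=0$. The continuum version of (8) is

$$
W(\xi)=-\log\Big[1-s\exp\Big\{-\frac{\xi^2}2+\frac1{2\pi}\int_{\mathbb R}\{h_y(\xi-\xi')-h_y(\xi')\}W(\xi')\,\mathrm d\xi'\Big\}\Big]. \tag{21}
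$$

The proof of Theorem 4 shows that, for small $s$, this equation has a unique solution with $|W(\xi)|\le e^{-\xi^2/10}$. Define $\mathcal D_y$ near $0$ parametrically by

$$
u=\frac1{2\pi}\int_{\mathbb R} W(\xi)\,\mathrm d\xi,\qquad \mathcal D_y(u)=\frac1{2\pi}\int_{\mathbb R}(1-\xi^2)W(\xi)\,\mathrm d\xi .
$$

***Theorem 4 (Crossover and Derrida–Lebowitz Limit):*** *In model (3), let $\ell\to\infty$ with $b$ bounded and $b\sqrt\ell\to y\in(0,\infty]$. Then*

$$
\frac{2b\,\ell^{3/2}}{\kappa}\Big\{\Lambda\Big(\frac u{\sqrt\ell}\Big)-\frac{Lu}{\sqrt\ell}\Big\}\to\mathcal D_y(u) \tag{22}
$$

*uniformly for $u$ in a neighborhood of $0$, together with all derivatives at $0$. For $y=\infty$, the limit is given by*

$$
u=\frac1{\sqrt{2\pi}}\sum_{m\ge1}\frac{s^m}{m^{3/2}},\qquad 
\mathcal D_\infty(u)=u-\frac1{\sqrt{2\pi}}\sum_{m\ge1}\frac{s^m}{m^{5/2}}. \tag{23}
$$

Up to normalization and a linear term, (23) is the function of [16]. The case $y=\infty$ includes a single self-inhibiting node with fixed coupling and growing baseline.

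## V. Discussion

For pooled sliding-window feedback of the form (2), all long-time cumulants of the count are computable. In the log-linear case, the formulas locate the coupling strength at which linear theory stops describing the total count.

The solution uses the rectangular window, the common input and the form of $f$. It does not cover general coupling matrices or general shape-functions in (1). Theorems 3 and 4 include self-effects, and Proposition 1 removes them only for fixed $\mu$ and $b$. Theorem 4 concerns long-time cumulants, and we do not prove convergence of the process to the KPZ equation. For finite $y$, we expect $\mathcal D_y$ to agree, after normalization, with the function obtained for that equation by Brunet and Derrida [23]. Whether the same limits hold for other smooth decreasing links is a natural next question.

## Appendix: Proofs of Main Results

### A. Results Used in the Proofs

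**F1** (Jentzsch's theorem [24, Thm. V.6.6]). A compact integral operator on $L^2$ of a probability space, with an a.e. strictly positive kernel, has positive spectral radius. This radius is an eigenvalue whose eigenspace is spanned by one a.e. positive function. All other eigenvalues have smaller modulus.

**F2** ([25, Chs. IV and VII]). The spectrum of a bounded operator is upper semicontinuous in the operator norm. In a holomorphic family of bounded operators, an isolated algebraically simple eigenvalue and its spectral projection continue holomorphically.

**F3** ([26, Ch. III, (1.4)]). With $\Delta$ as in (11), and with the sum over all permutations $\varpi$ of $x_1,\ldots,x_m$,

$$
\sum_\varpi\frac1{\Delta(\varpi x)}=\prod_{k=1}^m\frac{1-q^k}{1-q}.
$$

**F4** (Jacobi's triple product). For $z\ne0$,

$$
\sum_{m\in\mathbb Z}q^{m(m-1)/2}z^m=\prod_{k\ge1}(1-q^k)(1+zq^{k-1})(1+q^k/z).
$$

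We write $\mathrm i$ for the imaginary unit.

### B. Proof of Lemma 1

Let $\bar f=\sup f$. The set $X_1$ consists of the event times in $(0,1]$. Given $X_0=r$, the likelihood formula for point processes [27, Sec. 7.2] shows that its density with respect to $\Pi$ is

$$
k(r,r')=\prod_{T\in r'}f(n(T-))\,\exp\Big\{1-\int_0^1f(n(t))\,\mathrm dt\Big\}\in\big(0,\ e\bar f^{\,|r'|}\big]. \tag{24}
$$

Thus $\mathcal K_\gamma$ has kernel $e^{\gamma|r'|}k(r,r')$. Since $|r'|$ has all exponential moments under $\Pi$, these operators form an entire family of Hilbert–Schmidt operators.

For real $\gamma$, let $e^{\Lambda(\gamma)}$ be the spectral radius, and apply F1 to $\mathcal K_\gamma$ and its adjoint. The two positive eigenfunctions have a positive inner product, so the eigenvalue is algebraically simple. By F2, $\Lambda$ extends holomorphically to a neighborhood of each real point. Uniformly on a small such neighborhood,

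$$
\mathcal K_\gamma^m=e^{m\Lambda(\gamma)}\{\mathcal P_\gamma+O(\delta^m)\}
$$

in operator norm, where $\delta<1$ and $\mathcal P_\gamma$ is the rank-one spectral projection. Since $\mathcal K_01=1$ and the adjoint eigenfunction is positive, $\Lambda(0)=0$ and $\mathcal P_01=1$. For $\gamma$ near $0$, the rest of the spectrum stays away from $1$. This proves the last assertion of the lemma.

Write $t=m+t'$ with $m$ an integer and $0\le t'<1$. Let $\psi(r)=\mathrm E\{e^{\gamma N(t')}\mid X_0=r\}$. The Markov property gives $\mathrm Ee^{\gamma N(t)}=(\mathcal K_\gamma^m\psi)(\varnothing)$. Evaluation at $\varnothing$ is continuous on $L^2(\Pi)$, because $\Pi(\{\varnothing\})=e^{-1}$.

From every initial state, $N(1)$ is dominated by a Poisson variable with mean $\bar f$. For real $\gamma$, the function $\psi$ therefore lies between two positive constants, uniformly in $t'$. Since $(\mathcal P_\gamma1)(\varnothing)>0$, this gives (5). As $\gamma\to0$ in $\mathbb C$, we have $\psi\to1$ uniformly in $(r,t')$, so $(\mathcal P_\gamma\psi)(\varnothing)\to1$ uniformly in $t'$. This gives the uniform version of (5). □

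### C. Proof of Lemma 2

The right side of (8) is analytic near $\Gamma$. Hence $W$ is analytic on an annulus $\rho'<|x|<\rho''$ with $A<\rho'<\rho<\rho''$. Define

$$
Q(x)=\exp\Big\{-\sum_{k\ge1}\frac{q^kW_{-k}}{1-q^k}x^{-k}\Big\},\qquad 
P(x)=\exp\Big\{-\sum_{k\ge1}\frac{W_k}{1-q^k}x^k\Big\}.
$$

These functions are analytic and without zeros for $|x|>q\rho'$ and $|x|<\rho''$, respectively. Comparing coefficients gives

$$
\frac{Q(x)}{Q(qx)}=\exp\sum_{k\ge1}W_{-k}x^{-k},\qquad \frac{P(qx)}{P(x)}=\exp\sum_{k\ge1}W_kx^k. \tag{25}
$$

It also shows that $Q(x)P(qx)$ is a constant multiple of $e^{-\mathcal HW}$. Multiplying $1-e^{-W}=sBe^{\mathcal HW}$ by $e^\gamma Q(x)P(qx)$, we obtain

$$
e^\gamma Q(x)P(qx)-Q(qx)P(x)=s'B(x) \tag{26}
$$

for a constant $s'$. Solving (26) for $P(x)$ extends $P$ analytically to $|x|<\rho''/q$. Equation (26) then holds for $\rho'<|x|<\rho''/q$.

The recursion for $d_m$ gives $(x-A)D(x)=CD(x/q)$, and so

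$$
Ce^{-\eta x}B(x/q)=(x-A)B(x).
$$

For $x\in\Gamma$, multiply this identity by $s'$, substitute (26) at $x/q$ and at $x$, and divide by $Q(x)P(x)$. The result is

$$
Ce^{\gamma-\eta x}\frac{Q(x/q)}{Q(x)}+(x-A)\frac{Q(qx)}{Q(x)}=\frac{Ce^{-\eta x}P(x/q)+e^\gamma(x-A)P(qx)}{P(x)}.
$$

Let $U$ be the right side, and let $G(x)=Q(x/q)/Q(x)$. This proves (10), with $U(0)=C-Ae^\gamma$. The expansion of $1/G(qx)=Q(qx)/Q(x)$ follows from (25). □

### D. Proof of Lemma 3

*1) Proof of (13):* Suppose that $r_1=0$ in (11). The factors containing $x_1$ are analytic on $|x_1|\ge\rho$ and tend to $1$ at infinity. Their product therefore has average $1$, and $\Phi(0,r)=\Phi(r)$.

Now let $r$ have length $n$. In the sum (12) for $\Psi(0,r)$, the first index contributes the factor $A$ if it is omitted from $S$, and $Cq^n$ if it is included. Since $d_{n+1}=(A+Cq^n)d_n$, (13) follows.

*2) An identity for $\Phi$:* Let $r$ have length $m$, and let $r^{(k)}$ be $r$ without its $k$th entry. We claim that

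$$
e^\gamma q^m\{A\Phi(r)+C\Phi(r,1)\}=(\omega+A+Cq^m+\partial)\Phi(r)-A(1-q)\sum_{k=1}^mq^{k-1}\Phi(r^{(k)}). \tag{27}
$$

In $\Phi(r,1)$, fix distinct $x_1,\ldots,x_m\in\Gamma$ and average first over $x=x_{m+1}$. The function

$$
\Theta(x)=\prod_{i\le m}\frac{x_i-x}{x_i-qx}
$$

is analytic on $|x|\le\rho$, and $\Theta(0)=1$. By (10),

$$
Ce^\gamma\big\langle G(x)e^{-\eta x}\Theta(x)\big\rangle=U(0)-\oint_\Gamma\frac{(x-A)\Theta(x)}{G(qx)}\frac{\mathrm dx}{2\pi\mathrm ix}.
$$

We move this contour to infinity, where

$$
\Theta(x)=q^{-m}\Big\{1+\frac\eta x\sum_ix_i+O(x^{-2})\Big\}.
$$

The contour crosses simple poles at $x_k/q$, with residues

$$
\mathcal R_k=\frac{\eta\,(x_k/q-A)}{G(x_k)}\prod_{i\ne k}\frac{x_i-x_k/q}{x_i-x_k}.
$$

Consequently,

$$
Ce^\gamma\big\langle G(x)e^{-\eta x}\Theta(x)\big\rangle=C-Ae^\gamma+q^{-m}\Big(\omega+A-\eta\sum_ix_i\Big)+\sum_k\mathcal R_k. \tag{28}
$$

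Multiply (28) by the integrand of $\Phi(r)$ and average. The factor $-\eta\sum_ix_i$ produces $\partial\Phi(r)$. In the term containing $\mathcal R_k$, the factor $G(x_k)$ and all differences $x_i-x_k$ cancel. The factors involving $x_k$ reduce to

$$
\eta\,(x_k/q-A)\,e^{-\eta r_kx_k}\,q^{-(m-k)}\prod_{i<k}\frac{x_i-x_k/q}{x_i-qx_k}.
$$

This expression is analytic on $|x_k|\le\rho$. Its average is its value at $0$, which is $-A\eta q^{k-m}$. The remaining variables give $\Phi(r^{(k)})$. Multiplying by $q^m$ and using $\eta q=1-q$ proves (27).

*3) Proof of (14):* Let $r$ have length $n$. Splitting the sum (12) according to whether it contains the index $n+1$ gives

$$
d_{n+1}\Psi(r,1)=\sum_{S\subset\{1,\ldots,n\}}w_n(S)q^{|S|}\{A\Phi(r_S)+C\Phi(r_S,1)\}.
$$

Multiply by $e^\gamma$ and apply (27) to each $r_S$. The last sum in (27) deletes one index. Since $Aw_n(S\cup\{i\})=Cq^{n-i}w_n(S)$ for $i\notin S$, the deletion terms contribute the following coefficient to $\Phi(r_S)$:

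$$
-(1-q)Cw_n(S)\sum_{i\notin S}q^{\,n-i+\#\{j\in S:\,j<i\}}.
$$

The exponent equals $|S|+\#\{j\notin S:j>i\}$, so it takes each of the values $|S|,\ldots,n-1$ once. The coefficient is therefore $-Cw_n(S)(q^{|S|}-q^n)$. It turns the term $Cq^{|S|}$ from (27) into $Cq^n$. Hence

$$
e^\gamma d_{n+1}\Psi(r,1)=\{\omega+f(n)+\partial\}\,d_n\Psi(r).
$$

Division by $d_n$ gives (14).

*4) Proof of the bound:* On $\Gamma^m$,

$$
|\Delta|^2=\prod_{i\ne j}\frac{x_i-x_j}{x_i-qx_j},
$$

which is a symmetric function. Multiplying F3 by it gives

$$
|\Delta|^2\prod_{k=1}^m\frac{1-q^k}{1-q}=\sum_\varpi\overline{\Delta(\varpi x)}.
$$

Averaging successively over $x_1,x_2,\ldots$, as in part 1, shows that $\langle\Delta\rangle=1$. The product on the left is at least $1$, so $\langle|\Delta|^2\rangle\le m!$. By the Cauchy–Schwarz inequality, $|\Phi(r_1,\ldots,r_m)|\le c_0^m\sqrt{m!}$, where $c_0=e^{\eta\rho}\max_\Gamma|G|$.

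If $A=0$, this is the required bound. If $A>0$, combine $d_n\ge\min(A,A+C)^n$ with $d_n|\Psi(r)|\le(A+|C|c_0)^n\sqrt{n!}$. □

### E. Proof of Theorem 1

Start the window process at an arbitrary state $r$, and set

$$
\mathcal M_t=e^{\gamma N(t)-\omega t}\Psi(X_t),\qquad 0\le t\le1.
$$

By (13), $\mathcal M_t$ does not jump when an event leaves the window. Between arrivals and departures, $\Psi(X_t)$ has derivative $-\partial\Psi(X_t)$. Hence (14) gives

$$
\mathrm d\mathcal M_t=e^{\gamma N(t-)-\omega t}\{e^\gamma\Psi(X_{t-},1)-\Psi(X_{t-})\}\{\mathrm dN(t)-f(n(t-))\,\mathrm dt\}.
$$

By Lemma 3, the integrand is bounded on $[0,1]$ by $c^K\sqrt{K!}$, where $K=|r|+N(1)+1$ and $c\ge1$ is a constant. This bound is integrable, because $N(1)$ is dominated by a Poisson variable. Thus $\mathcal M$ is a martingale, and $\mathcal K_\gamma\Psi=e^\omega\Psi$ pointwise.

By (24) and the bound in Lemma 3, $\mathcal K_\gamma\Psi$ is bounded. Hence $\Psi$ is bounded and lies in $L^2(\Pi)$. It is non-zero there, since $\Psi(\varnothing)=1$. Both $\gamma$ and $\omega$ tend to $0$ with $s$, so Lemma 1 gives $\omega=\Lambda(\gamma)$. □

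### F. Proof of Theorem 2

Equation (8) gives $W=sB+s^2H+O(s^3)$, where $H=B^2/2+B\,\mathcal HB$. Comparing the first two orders in (9), we find

$$
L=B_{-1}/B_0,\qquad \sigma^2B_0^2=2(H_{-1}-LH_0).
$$

By (7), $2H$ equals

$$
B\sum_{k\ne0}\frac{1+q^{|k|}}{1-q^{|k|}}B_kx^k
$$

plus a constant multiple of $B$. That multiple contributes nothing, since $B_{-1}-LB_0=0$. This proves (15). The series converges absolutely because $B$ is analytic near $\Gamma$.

In model (3), $d_m=\mu^mq^{m(m-1)/2}$. It follows that

$$
B_{-k}=d_kZ(\mu q^k),\qquad d_kd_{-k}=q^{k^2},\qquad B_{-k-1}/B_{-k}=L(\mu q^k).
$$

Pairing $k$ with $-k$ in (15) gives (16). Finally, $\boldsymbol N(t)$ is multinomial given $N(t)$, which gives (17). □

### G. Proof of Proposition 1

Let $n_i$ be the window count of node $i$, and put $f(n)=\mu q^n$ and $\epsilon=\mu\max_i\pi_i$. The total intensity of $N^\circ$ is

$$
f(n)+\mu q^n\sum_i\pi_i(q^{-n_i}-1).
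$$

Since $\sum_i(q^{-n_i}-1)\le q^{-n}-1$, it lies in $[f(n),f(n)+\epsilon]$.

Write $\mathrm Ee^{\gamma N^\circ(t)}$ as an integral of the likelihood over event times and labels. Bound the exponential factor of the likelihood by these inequalities, and then sum over the labels from the last event to the first. This gives

$$
e^{-\epsilon t}\,\mathrm E_f\,e^{\gamma N(t)}\le\mathrm Ee^{\gamma N^\circ(t)}\le e^{\epsilon t}\,\mathrm E_{f+\epsilon}\,e^{\gamma N(t)},
$$

where the subscript denotes the rate function. By (24) and dominated convergence, the operator (4) for $f+\epsilon$ converges in Hilbert–Schmidt norm to that for $f$. Lemma 1 and the upper semicontinuity in F2 complete the proof. □

### H. Proof of Theorem 3

We first choose the radius $\rho$ and establish two lemmas. By F4,

$$
M(x):=-\frac{xD'(x)}{D(x)}=\sum_{j\ge0}\frac{\mu q^j}{x+\mu q^j}-\sum_{j<0}\frac{x}{x+\mu q^j}.
$$

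On $(0,\infty)$, this function is decreasing, with $M(\mu)=1/2$ and $M(qx)=M(x)+1$. Let $\rho$ be its unique positive fixed point. Set

$$
p_j=\frac{\mu q^j}{\rho+\mu q^j},\quad \bar p_j=1-p_j,\quad \tau=\sum_{j\in\mathbb Z}p_j\bar p_j,\quad \chi=\sum_{j\in\mathbb Z}p_j\bar p_j^{\,2},\quad v=\rho+\tau.
$$

Parametrize $\Gamma$ by $x=\rho\zeta$, where $\zeta=e^{\mathrm i\theta}$, $\theta=\xi/\sqrt v$ and $|\xi|\le\pi\sqrt v$. Define

$$
a_v(\xi)=\frac{B(\rho\zeta)}{B(\rho)},\qquad S_v(\xi)=-\frac{v(\zeta-1)^2}{\chi}\sum_{j\in\mathbb Z}\frac{p_j\bar p_j^{\,2}}{p_j+\bar p_j\zeta},
$$

and extend both functions by zero to $\mathbb R$. From now on we replace $B$ by $a_v$ in (8), which only rescales $s$.

***Lemma A.1 (Local Behavior):*** *As $\ell\to\infty$,*

$$
\rho=\ell+O(1),\qquad v=\ell+1/b+O(1),\qquad 2b\chi\sim\kappa,\qquad |\kappa-1|\le8b/27. \tag{29}
$$

*Moreover, $a_v(\xi)\to e^{-\xi^2/2}$ and $S_v(\xi)\to\xi^2$ pointwise, and*

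$$
|a_v(\xi)|\le e^{-\xi^2/5},\qquad |a_v(\xi)S_v(\xi)|\le2\xi^2e^{-\xi^2/5}. \tag{30}
$$

*Proof:* The properties of $M$ give $|M(x)-b^{-1}\log(\mu/x)|\le3/2$. The function $x-b^{-1}\log(\mu/x)$ vanishes at $\ell$ and has slope at least $1$. Hence $|\rho-\ell|\le3/2$.

For a non-negative unimodal function, the sum over a lattice of spacing $b$ differs from $b^{-1}$ times the integral by at most the maximum of the function. We apply this twice.

- The function $e^t/(1+e^t)^2$ has integral $1$ and maximum $1/4$. This gives $|\tau-1/b|\le1/4$.
- The function $e^{2t}/(1+e^t)^3$ has integral $1/2$ and maximum $4/27$. This gives the bound on $\kappa$.

The sums $\chi$ and $\kappa/(2b)$ sample the second function on lattices that differ by the shift $\log(\rho/\ell)\to0$. Its logarithmic derivative is bounded by $2$ in absolute value, so $2b\chi\sim\kappa$. This proves (29).

By F4,

$$
a_v=e^{\rho(\zeta-1)}\prod_{j\ge0}(\bar p_j+p_j/\zeta)\prod_{j<0}(p_j+\bar p_j\zeta)=\mathrm E\,\zeta^Y. \tag{31}
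$$

Here $Y$ is the sum of a Poisson variable and independent signed Bernoulli variables. Its mean is $\rho-M(\rho)=0$, and its variance is $v\to\infty$. By the central limit theorem, $Y/\sqrt v$ converges in law to a standard normal variable. This gives the limit of $a_v$. The limit of $S_v$ follows from $|p_j+\bar p_j\zeta-1|\le|\zeta-1|$.

Finally, $|p_j+\bar p_j\zeta|\le\exp\{-p_j\bar p_j(1-\cos\theta)\}$, and $v(1-\cos\theta)\ge2\xi^2/\pi^2\ge\xi^2/5$. This gives the first bound in (30). In $a_vS_v$, each denominator cancels one factor of (31) in modulus. Omitting that factor increases the bound by at most $e^{1/2}<2$. Together with $v|\zeta-1|^2\le\xi^2$, this gives the second bound. □

The next lemma removes the leading-order cancellation in $W_{-1}-\rho W_0$.

***Lemma A.2 (Exact Cancellation):*** *Let $W$ be a continuous solution of (8) with $|sa_ve^{\mathcal HW}|<1$ on $\Gamma$. Then*

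$$
\sqrt v\,W_0=\frac1{2\pi}\int W\,\mathrm d\xi,\qquad \frac{v^{5/2}}{\rho\chi}(W_{-1}-\rho W_0)=-\frac1{2\pi}\int S_vW\,\mathrm d\xi. \tag{32}
$$

*Proof:* The first identity is a change of variable. For the second, note that $W$ and $W/a_v$ are analytic near $\Gamma$. Thus a zero of $a_v$ causes no singularity below. Differentiate $1-e^{-W}=sa_ve^{\mathcal HW}$ logarithmically in $\theta$, and multiply by $W$. This gives

$$
\frac{W}{e^W-1}\,\frac{\mathrm dW}{\mathrm d\theta}=\mathrm i\{x-M(x)\}W+W\,\frac{\mathrm d\,\mathcal HW}{\mathrm d\theta}.
$$

The left side has average zero, because $w/(e^w-1)$ has a primitive on the strip $|\operatorname{Im}w|<\pi$. The last term has average

$$
\mathrm i\sum_{k\ne0}\frac{k\,q^{|k|}}{1-q^{|k|}}W_kW_{-k}=0.
$$

Hence $\langle\{x-M(x)\}W\rangle=0$. Next, sum the identity

$$
\frac{p_j}{p_j+\bar p_j\zeta}-p_j=-p_j\bar p_j(\zeta-1)+\frac{p_j\bar p_j^{\,2}(\zeta-1)^2}{p_j+\bar p_j\zeta}
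$$

over $j$. Since $M(\rho)=\rho$, this yields $x-M(x)=v(\zeta-1)+\chi S_v/v$. As $W_{-1}-\rho W_0=\rho\langle(\zeta-1)W\rangle$, the second identity in (32) follows. □

We now prove Theorem 3. Let $\bar S_v=\int S_va_v\,\mathrm d\xi\big/\int a_v\,\mathrm d\xi$. By Lemma A.1, $\bar S_v\to1$. The terms of order $s$ in (9) and (32) give

$$
L-\rho=-\rho\chi\bar S_v/v^2.
$$

Since $\rho,\chi\le v$, we obtain $L=\ell+O(1)$. Substituting back into (32) gives

$$
\frac{v^{5/2}}{\rho\chi}(W_{-1}-LW_0)=\frac1{2\pi}\int(\bar S_v-S_v)W\,\mathrm d\xi. \tag{33}
$$

Compare the terms of order $s^2$, using (9) and $\int a_v\,\mathrm d\xi\to\sqrt{2\pi}$. We find

$$
\sigma^2=\{1+o(1)\}\frac{2\rho\chi}{v^{3/2}}\,\mathcal J,\qquad \mathcal J=\int(\bar S_v-S_v)\,a_v\Big(\frac{a_v}2+\mathcal Ha_v\Big)\mathrm d\xi. \tag{34}
$$

Put $y_v=b\sqrt v$ and $Y'=Y/\sqrt v$. By (7) and (31),

$$
\mathcal Ha_v(\xi)=\mathrm E\Big[\frac{e^{\mathrm i\xi Y'}-1}{e^{y_v|Y'|}-1};\ Y'\ne0\Big].
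$$

It suffices to consider subsequences along which $y_v$ converges in $[0,\infty]$. For fixed $\xi$, the functions

$$
z\mapsto\frac{y_v}{1+y_v}\cdot\frac{e^{\mathrm i\xi z}-1}{e^{y_v|z|}-1}
$$

are bounded by $|\xi|$, and they converge locally uniformly on $z\ne0$. Replacing $Y'$ by a standard normal variable therefore changes their expectations by $o(1)$.

We now apply dominated convergence, which is justified by (30), and use the Gaussian integrals

$$
\int_{\mathbb R}(1-\xi^2)\frac{e^{-\xi^2}}2\,\mathrm d\xi=\int_0^\infty z^2e^{-z^2}\mathrm dz,\qquad 
\int_{\mathbb R}(1-\xi^2)e^{-\xi^2/2}(e^{\mathrm i\xi z}-1)\,\mathrm d\xi=\sqrt{2\pi}\,z^2e^{-z^2/2}.
$$

The result is

$$
\frac{y_v\,\mathcal J}{1+y_v}=\frac{y_v}{1+y_v}\int_0^\infty z^2e^{-z^2}\Big(1+\frac2{e^{y_vz}-1}\Big)\mathrm dz+o(1)=\frac{F(y_v)}{1+y_v}+o(1).
$$

The function $F(y)/(1+y)$ is bounded away from zero, so $y_v\mathcal J\sim F(y_v)$. By (34) and (29),

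$$
\sigma^2\sim\frac{\rho}{(bv)^2}\,2b\chi\,F(y_v)\sim\sigma^2_{\mathrm{lin}}\,\kappa\,F(y_v).
$$

It remains to replace $y_v$ by $b\sqrt\ell$. We have $y_v^2=b^2\ell+b+O(b^2)$. Along a subsequence where $b^2\ell$ is bounded, $b\to0$ and $y_v-b\sqrt\ell\to0$. Along a subsequence where $b^2\ell\to\infty$, we have $y_v\sim b\sqrt\ell$. In both cases $F(y_v)\sim F(b\sqrt\ell)$, which proves (20).

For the last assertion, pass to a subsequence along which $b\sqrt\ell\to y\in[0,\infty]$. If $y<\infty$, then $\kappa\to1$, and the ratio (20) tends to $F(y)$. This equals $1$ only for $y=0$. If $y=\infty$, the ratio diverges. Indeed, $\kappa$ is bounded away from zero: for $b\le1$ by (29), and for bounded $b\ge1$ by continuity, positivity and periodicity. □

### I. Proof of Corollary 1

The mean-field equation reads $\log(\ell/V)=V^{1-\alpha}(I-J\ell/V)$. Hence $\ell/V\to I/J$, $\kappa\to1$ and $b^2\ell\sim IJV^{1-2\alpha}$. Theorem 3 gives the limits of $L/V$ and of $\sigma^2/\sigma^2_{\mathrm{lin}}$. It also gives

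$$
1+\widetilde bL\sim(1+b\ell)\,F(b\sqrt\ell)^{-1/2}.
$$

The right side diverges, because $b\ell\to\infty$ and $F(y)\le1+y$. Therefore $\widetilde b/b\sim F(b\sqrt\ell)^{-1/2}$. □

### J. Proof of Theorem 4

Here $b\ell\to\infty$, so (29) gives $v\sim\ell$ and $y_v\to y$. In the variable $\xi$, the operator (7) is

$$
\mathcal HW(\xi)=\frac1{2\pi}\int\{h^{(v)}(\xi-\xi')-h^{(v)}(\xi')\}W(\xi')\,\mathrm d\xi',\qquad 
h^{(v)}(\xi)=\frac2{\sqrt v}\sum_{k\ge1}\frac{\cos(k\xi/\sqrt v)-1}{e^{bk}-1}.
$$

Since $t/(e^t-1)$ is decreasing with integral $\pi^2/6$, the Lipschitz constant of $h^{(v)}$ is at most

$$
\frac2v\sum_{k\ge1}\frac k{e^{bk}-1}\le\frac{\pi^2}{3y_v^2}.
$$

Moreover, $h^{(v)}\to h_y$ pointwise. For $y<\infty$ this is convergence of Riemann sums. For $y=\infty$ it follows from the Lipschitz bound.

*1) A uniform contraction:* Let $\|W\|=\sup_\xi e^{\xi^2/10}|W(\xi)|$ for measurable functions on $\mathbb R$. The Lipschitz bound gives $|\mathcal HW(\xi)|\le c_1|\xi|\,\|W\|$, with one constant $c_1$ for the whole sequence and its limit. Put

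$$
c_2=\sup_\xi\,(1+c_1|\xi|)\,e^{c_1|\xi|-\xi^2/10},\qquad s_0=\frac1{4c_2}.
$$

Let $|s|<s_0$. By (30), on the unit ball the map $W\mapsto sa_ve^{\mathcal HW}$ takes values of norm at most $1/4$ and has Lipschitz constant at most $1/4$. The function $\log(1-z)$ is $4/3$-Lipschitz on $|z|\le1/4$. Hence the right side of (8) is a contraction of the unit ball with ratio $1/3$. The same holds for (21).

The fixed points are uniform limits of the iterates started at $0$, so they are analytic in $s$. For (8), they satisfy

$$
|W(\xi)|\le\tfrac43|s|\,|a_v(\xi)|\,e^{c_1|\xi|}. \tag{35}
$$

By induction and dominated convergence, each iterate for (8) converges pointwise to the corresponding iterate for (21). The common contraction ratio then shows that the fixed points converge pointwise.

*2) Validity of (9) on a fixed interval:* Fix a member of the sequence. Its fixed point is a continuous function on $\Gamma$, since $a_v$ and $\mathcal HW$ are. By (35), it is the solution in Theorem 1 when $s$ is small enough.

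For real $s$, the iteration preserves the symmetry $W(-\xi)=\overline{W(\xi)}$. Thus $W_0$ and $W_{-1}$ are real-valued analytic functions on $(-s_0,s_0)$. Since $\Lambda$ is analytic on all of $\mathbb R$, identity (9) extends to this whole interval.

*3) Passage to the limit:* Put

$$
u_v(s)=\frac1{2\pi}\int W\,\mathrm d\xi,\qquad e_v(s)=\frac1{2\pi}\int(\bar S_v-S_v)W\,\mathrm d\xi .
$$

By (30) and (35), these analytic functions are uniformly bounded on $|s|<s_0$, and they converge to the two integrals defining $\mathcal D_y$. By Vitali's theorem, the convergence is locally uniform.

Each $u_v$ vanishes at $0$, and their limit has derivative $(2\pi)^{-1/2}$ there. Hence, eventually, the local inverses $u_v^{-1}$ exist on a common disc and converge uniformly on it. They are real for real arguments. By (9), (32) and (33), for real $u$ in this disc,

$$
\frac{v^{5/2}}{\rho\chi}\Big\{\Lambda\Big(\frac u{\sqrt v}\Big)-\frac{Lu}{\sqrt v}\Big\}=e_v\big(u_v^{-1}(u)\big).
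$$

The right side converges to $\mathcal D_y$ uniformly on a complex disc, so its derivatives at $0$ converge as well. Since $v\sim\ell$ and $v^{5/2}/(\rho\chi)\sim2b\ell^{3/2}/\kappa$, this proves (22).

For $y=\infty$, equation (21) gives $W=\sum_{m\ge1}s^me^{-m\xi^2/2}/m$. Termwise integration gives (23). □
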